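# An Entrywise Backward Stable Algorithm for Constrained Least Squares and Linear Programming in Nonnegative Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an algorithm for least squares problems and linear programs in nonnegative variables, subject to linear equations and inequalities. Any solution it returns is exact for a single nearby problem, in which each data entry $a$ has moved by at most $\eta|a|+\omega$. The tolerance $\omega>0$ is prescribed, and $\eta=O(N^8u\log\Gamma)$. Here $N$ is the dimension, $u$ is the unit roundoff, and $\Gamma$ bounds $N$, $1/\omega$ and the moduli of the data. If no solution is returned, then either no feasible point has norm at most $1/\omega$, or the algorithm has found a direction of unbounded descent for a nearby problem.

The cost is $O(N^{3.5}\log\Gamma)$ operations, all in working precision. We assume that $\eta\le1$ and that overflow and underflow do not occur. Nothing is assumed about rank, degeneracy or conditioning.

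For weighted least squares with both free and nonnegative variables, we deduce a row-wise backward stable algorithm. Its error bound and its polynomial operation count are independent of the weights.

## 1. INTRODUCTION

Our aim is to show that the following problem can be solved stably in floating-point arithmetic, without any regularity assumption.

**Problem NNQ**

$$\text{minimize }\tfrac12\|Ax-b\|^2+c^Tx\quad\text{subject to}\quad Ex=f,\quad Gx\ge h,\quad x\ge0.\tag{1}$$

The matrices have $n$ columns and $m_A$, $m_E$, $m_G$ rows, and any of them may be absent. Unmarked norms are euclidean. We also treat

**Problem WNNLS**

$$\text{minimize }\|D(Ax-b)\|\quad\text{subject to}\quad x_j\ge0,\quad j=\ell+1,\dots,n,\tag{2}$$

where $A$ is $m$ by $n$ and $D$ is any positive diagonal matrix.

Haskell and Hanson [1] reduce constrained least squares problems of any rank to Eq. (2), with widely different weights, and solve that problem by an active set method. They take many precautions to keep rounding errors in heavy rows from destroying light rows. Their lemmas, however, concern exact arithmetic. We prove such a guarantee in rounded arithmetic, for a different algorithm.

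We use the standard model of binary floating-point arithmetic. Each arithmetic operation and square root has relative error at most $u$. Comparisons, sign changes and scalings by powers of two are exact, and there is no overflow or underflow. The data are machine numbers. The letter $C$ denotes a sufficiently large absolute constant.

An **$(\eta,\omega)$-neighbor** of a problem is obtained by replacing each data entry $a$ by a real number within $\eta|a|+\omega$ of it.

**Theorem 1.** *Let $N=n+2m_A+2m_E+m_G$ and $0<\omega\le1$. Let $\Gamma$ be a power of two such that $N$, $1/\omega$ and the moduli of all data entries are at most $\Gamma/100$. Suppose that $\eta=CN^8u\log\Gamma\le1$. There is an algorithm for Problem NNQ that uses $O(N^{3.5}\log\Gamma)$ operations and does one of the following.*

*(a) It returns an exact solution $x$ of an $(\eta,\omega)$-neighbor. It also returns that neighbor's residual $\tilde Ax-\tilde b$, with relative error at most $\eta$ in each entry. If $c=0$, the neighbor has $\tilde c=0$.*

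*(b) It correctly reports that the given constraints have no solution with $\|x\|_1\le1/\omega$.*

*(c) It returns $x\ge0$ with $\tilde Ax=0$, $\tilde Ex=0$, $\tilde Gx\ge0$ and $\tilde c^Tx<0$ for an $(\eta,\omega)$-neighbor. This cannot happen if $c\ge0$.*

The tolerance $\omega$ acts as an underflow threshold and may be far below $u$. If no data entry is zero, a small enough $\omega$ is absorbed by the relative term. Relative changes are unaffected by row and column scaling, so light rows and small columns are protected together. A backward error $\eta$ requires a mantissa of only $\log_2(1/\eta)+O(\log N+\log\log\Gamma)$ bits.

**Theorem 2.** *Let $N=n+2m$ and suppose that $\eta=CN^{13}u\log(1/u)\le1$. There is an algorithm for Problem WNNLS, with any $D$ and any $\ell$, that uses $O((\ell+1)N^{4.5}\log(1/u))$ operations. Its output exactly solves Eq. (2), with the same $D$, after each row of $[A:b]$ is changed by at most $\eta$ times its own size in the maximum norm.*

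Both results come from one core problem.

**Problem SKEW.** Given a skew-symmetric $N$ by $N$ matrix $M$, a positive diagonal matrix $Q$ and a vector $q$, find $z$ with

$$z\ge0,\qquad w=(M+Q)z+q\ge0,\qquad z^Tw=0.\tag{3}$$

**Theorem 3.** *Let $\Gamma\ge\max(N,2)$ be a power of two bounding all $|M_{ij}|$, $|q_i|$, $Q_{ii}$ and $1/Q_{ii}$. Suppose that $\eta=CN^8u\log\Gamma\le1$. In $O(N^{3.5}\log\Gamma)$ operations, Algorithm BALANCE computes an exact solution of Eq. (3) for data $\tilde M,\tilde Q,\tilde q+e$. The matrix $\tilde M$ is skew-symmetric, the entries of $\tilde M,\tilde Q,\tilde q$ have relative errors at most $\eta$, and $\|e\|_\infty\le1/\Gamma$.*

The skew symmetry of $\tilde M$ is essential. Each data matrix occurs twice in the optimality conditions, and both occurrences must receive the same perturbation. Section 4.1 shows that separate perturbations can certify a meaningless answer.

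Section 2 deduces Theorems 1 and 2 from Theorem 3. Section 3 describes the algorithm and proves Theorem 3. Section 4 contains examples.

Row-wise stability results for problems without inequalities are due to Powell and Reid [2] and to Cox and Higham [3]. Entrywise backward error goes back to Oettli and Prager [4]. Skeel [5] attains it for linear systems under conditioning and scaling hypotheses. Björck [6] treats least squares with separate perturbations of the two occurrences of $A$.

With inequalities, Wright [7] analyzes the linear algebra of interior methods near a solution. Vera [8] and Cucker and Peña [9] give finite precision algorithms whose precision depends on a condition number. Exact rational methods also avoid instability, but their word length grows polynomially with the dimension. In exact arithmetic, Cui, Li and Miao [10] extend Tardos's theorem to separable quadratic objectives, and Disser and Mosis [11] give worst-case lower bounds for the Lawson–Hanson method underlying [1]. We know of no earlier entrywise backward error bound for an algorithm for Eq. (1), even for linear programs, that holds in working precision without a conditioning hypothesis.

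## 2. REDUCTION TO THE CORE PROBLEM BY DIFFERENTIAL WEIGHTING

### 2.1. Equations and Inequalities: Proof of Theorem 1

Write each row of $Ax\cong b$ and $Ex=f$ as two opposite inequalities. Together with $Gx\ge h$, these form a system $B^0x\ge g^0$. Call the rows from $A$ *soft* and the others *hard*.

Put $\varepsilon=\Gamma^{-40}$. Let $\eta_1$ be the error bound of Theorem 3 with $1/\varepsilon$ in place of $\Gamma$. By the choice of constants, we may assume $100Nu\le\eta_1\le1/100$. Loosen the rows by computing

$$B=B^0+2\eta_1|B^0|,\qquad g=g^0-2\eta_1|g^0|-\Gamma^{-4}\mathbf1.$$

Apply Theorem 3 once, with

$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad M=\begin{bmatrix}0&-B^T\\B&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-g\end{bmatrix}.$$

Take $Q_{ii}=1$ for the soft rows and $Q_{ii}=\varepsilon$ for all other indices. As in [1], the hard rows thus receive a large finite weight. The computed $x,y\ge0$ satisfy

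$$\tilde c-\tilde B^Ty+\tilde Q_xx+e_x\ge0,\qquad \tilde Bx-\tilde g+\tilde Q_yy+e_y\ge0.\tag{4}$$

These two vectors are orthogonal to $x$ and $y$, respectively, and $\|e\|_\infty\le\varepsilon$. The loosening exceeds the errors, so

$$B^0\le\tilde B\le B^0+4\eta_1|B^0|,\qquad \tfrac12\Gamma^{-4}\mathbf1\le g^0-\tilde g\le4\eta_1|g^0|+2\Gamma^{-4}\mathbf1.\tag{5}$$

Let $Z$ be the largest entry of $x$ and of the hard part $y_H$ of $y$.

**Case 1: $Z\le\Gamma^{35}$.** Absorb $\tilde Q_xx+e_x$ into $\tilde c$. Absorb $e_y$ and the hard part of $\tilde Q_yy$ into $\tilde g$. These changes are at most $3\Gamma^{-5}$, so $\tilde g<g^0$ still holds.

Consider the two copies of an equation, marked $+$ and $-$. Their values of $\tilde Bx-\tilde g$ have a positive sum, because $\tilde B\ge B^0$ and $x\ge0$. A copy with $y_i>0$ has a nonpositive value. Hence at most one copy has a positive multiplier.

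If one does, use it as the neighbor's row, with its original sign restored. For a soft row, also divide by $\tilde Q_{ii}^{1/2}$. Its contribution to the gradient is then exactly $-\tilde B_i^Ty_i$. If neither does, both values are nonnegative. Some convex combination of the $+$ copy and the negative of the $-$ copy then has zero residual, and we use that combination.

Eq. (4) now states the Kuhn–Tucker conditions of an $(O(\eta_1),4\Gamma^{-4})$-neighbor. Its residual $r$ agrees with $\hat r=y_--y_+$ to relative accuracy $O(\eta_1)$.

If $c=0$, we must still remove $\tilde c$, whose entries have modulus at most $3\Gamma^{-5}$. Put $X=\max(1,\|x\|_\infty)$.

* If $\|\hat r\|_\infty\le X/\Gamma$, make the residual zero by changing $\tilde b$ (when $X=1$) or the column of $\tilde A$ for which $x_j=X$. The changes are at most $2/\Gamma$, and $x$ is optimal with $\tilde c=0$. Return the residual zero.
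* Otherwise choose $i$ with $|\hat r_i|>X/\Gamma$. Add $\tilde c^T/r_i$ to row $i$ of $\tilde A$ and $\tilde c^Tx/r_i$ to $\tilde b_i$, and delete $\tilde c$. The residual and gradient are unchanged, and the changes are at most $6n\Gamma^{-4}$.

This gives outcome (a).

**Case 2: $Z>\Gamma^{35}$.** Let $Y$ be the largest soft multiplier, or zero if there is none. Put $\Psi=\tilde g_H^Ty_H-\tilde c^Tx$. The vectors $\tilde c,\tilde g$ and the rows and columns of $\tilde B$ have 1-norm at most $\Gamma^2/1000$. Orthogonality in Eq. (4) gives

$$\tfrac12(Y^2+\varepsilon Z^2)\le\Psi+\Gamma^2Y+\Gamma\varepsilon Z\le\Psi+\tfrac14(Y^2+\varepsilon Z^2).$$

Thus $Y^2+\varepsilon Z^2\le4\Psi\le\Gamma^2Z$. In particular $Y\le\Gamma\sqrt Z$ and $\varepsilon Z\le\Gamma^2$. With Eq. (4), this yields

$$\Psi\ge2\Gamma^{-6}Z,\qquad \tilde B_H^Ty_H\le\Gamma^3\sqrt Z\,\mathbf1,\qquad \tilde Bx\ge-\Gamma^3\sqrt Z\,\mathbf1.\tag{6}$$

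Compute $(c-2\eta_1|c|)^Tx$. The result equals $c'^Tx$ for some $c'$ with $c-4\eta_1|c|\le c'\le\tilde c$.

Suppose the result is below $-\Gamma^{-6}Z$, which is impossible for $c\ge0$. Then $\|x\|_\infty\ge\Gamma^{-8}Z$, and Eqs. (5) and (6) give

$$B^0x\ge-4\eta_1|B^0|x-\omega\|x\|_\infty\mathbf1.$$

Each row of $A$, $E$ and $G$ can therefore be changed within the permitted bounds to give outcome (c).

Otherwise $\tilde g_H^Ty_H\ge\Gamma^{-6}Z$. Any $x'$ satisfying the given constraints has $\tilde B_Hx'\ge\tilde g_H$, by Eq. (5). Multiplication by $y_H^T$ gives $\|x'\|_1\ge\Gamma^{-9}\sqrt Z>1/\omega$. This is outcome (b). ∎

### 2.2. Arbitrary Weights and Free Variables

Write the objective of Eq. (2) as $\sum w_ir_i^2$, where $r=Ax-b$. Call $(x,s)$ *complementary* if $s_j=0$ for $j\le\ell$, while $x_j,s_j\ge0$ and $x_js_j=0$ for $j>\ell$. Then $x$ is optimal exactly when $(x,A^Ty)$ is complementary, where $y_i=w_ir_i$. We again put $X=\max(1,\|x\|_\infty)$.

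**Lemma 1.** *Let $(x,s)$ be complementary. Let $r'$ be any vector, $y'_i=w_ir'_i$ and $Y'=\|y'\|_\infty$. Suppose that*

$$\|Ax-b-r'\|_\infty\le\zeta X,\qquad\|A^Ty'-s\|_\infty\le\zeta Y',\qquad|(b+r')^Ty'|\le\zeta Y'.$$

*Then $x$ is optimal after the entries of $[A:b]$ are changed by at most $(n+3)\zeta$.*

**Proof:** Make the last two left members zero by changing the entries of a row with $|y'_i|=Y'$ by at most $\zeta$. The new defect $e=Ax-b-r'$ satisfies $\|e\|_\infty\le(n+2)\zeta X$ and $e^Ty'=s^Tx=0$. If $X=1$, add $e$ to $b$. Otherwise subtract $e/x_j$ from a column with $|x_j|=X$. The residual becomes $r'$, and $A^Ty'=s$ is preserved. ∎

The next lemma shows that large gaps between weights can be shortened to a size that depends only on the desired backward error and the dimensions.

**Lemma 2.** *Let the entries of $[A:b]$ have modulus at most 2. Let $w_1\ge\dots\ge w_m>0$ and $H\ge8(m+n)$. Define*

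$$v_1=1,\qquad v_{i+1}=v_i\max(w_{i+1}/w_i,\;H^{-8}).$$

*If $x$ is optimal for the weights $v$, then it is optimal for the weights $w$ after the entries are changed by at most $16m^2(n+3)/H$.*

**Proof:** Put $y_i=v_ir_i$, $s=A^Ty$ and $\Phi=\sum v_ir_i^2$. Since $s^Tx=0$, we have $b^Ty=-\Phi$. If $\|r\|_\infty\le1/H$, absorb $r$ into $b$.

In the other cases we choose an index $k$ and scale $w$ so that $w_k=v_k$. Then $w_i\ge v_i$ for $i<k$ and $w_i\le v_i$ for $i>k$. For $i>k$, the two differ only if $v_i\le H^{-8}v_k$.

Suppose that $1/H<\|r\|_\infty\le H^3$. Let $k$ be the first index with $|r_k|>1/H$. Put $r'_i=y_i/w_i$ for $i<k$ and $r'_i=r_i$ otherwise. For $i\le k$ we have $y'_i=y_i$ and $|r'_i-r_i|\le1/H$. For $i>k$ we have $|y'_i-y_i|\le H^{-5}v_k\le H^{-4}Y'$. Hence Lemma 1 applies with $\zeta=3m/H$.

Suppose that $\|r\|_\infty>H^3$, so that $X\ge H^2$. Let $k$ be the first index with $|r_k|>H$, and put

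$$U=\sum_{i<k}y_i^2/w_i,\qquad L=\sum_{i\ge k}w_ir_i^2.$$

Then $v_kH^2\le L$ and $U+L\le\Phi$. By continuity, some $\theta\in(0,1]$ satisfies $\theta\Phi=\theta^2U+L$. Put $r'_i=\theta y_i/w_i$ for $i<k$ and $r'_i=r_i$ otherwise. Then $\|r'-r\|_\infty\le H\le X/H$ and $r'^Ty'=\theta\Phi$.

For $i<k$ we have $y'_i=\theta y_i$. For $i\ge k$,

$$|y_i|\le\sqrt{v_k\Phi}\le\Phi/H,\qquad|y'_i|\le\sqrt{v_kL}\le L/H\le\theta\Phi/H.$$

Therefore $\|A^Ty'-\theta s\|_\infty$ and $|b^Ty'+\theta\Phi|$ are at most $4m\theta\Phi/H$. The second bound implies $\theta\Phi\le4mY'$. Lemma 1 applies to $(x,\theta s)$ with $\zeta=16m^2/H$. ∎

**Proof of Theorem 2:** Discard zero rows. Scale the others to maximum norm one, adjusting the weights, and sort them. Form the weights $v$ of Lemma 2 with $H=1/u$. Rounding in these steps amounts to relative changes of $O(mu)$ in the rows.

Splitting a free variable into two nonnegative parts would allow its two columns to be perturbed differently. Instead we use $2\ell$ affine changes of variables. Put $\tau=1+\sum_{j>\ell}x_j$. For each $k\le\ell$ and each sign, define

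$$t_k=\pm x_k+\tau,\qquad t_j=x_j+2t_k\ \ (j\le\ell,\ j\ne k),\qquad t_j=x_j\ \ (j>\ell).$$

These maps and their inverses have coefficients of modulus at most 2. For every feasible $x$, one of them gives $t_j\ge X$ for all $j\le\ell$: choose the free variable of largest modulus, with its sign. If $\ell=0$, use only the identity map.

For each map, solve the problem with weights $v$ and constraints $t\ge0$ by Theorem 1, with $\omega=u\sqrt{v_m}$. Here $\log\Gamma=O(m\log(1/u))$, and only outcome (a) is possible. In the original variables, each run is exact for unweighted data whose entries have changed by at most

$$\eta_2=O(N^{11}u\log(1/u)).$$

For one run, let $r$ be its exact residual and $y_i=v_ir_i$. Let $s\ge0$ be the gradient of half its objective in the variables $t$, so that $s^Tt=0$. Put $\sigma=\sum_{j\le\ell}s_j$. We claim that some run has

$$\sigma\le2(n+1)\eta_2\|y\|_1.\tag{7}$$

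Let $x^*,r^*,X^*$ belong to the run with the smallest objective value. Consider the run whose map sends $x^*$ to a point $t^*$ with $t^*_j\ge X^*$ for all $j\le\ell$. Convexity gives $y^T(r^*-r)\le0$. The data of the two runs differ by at most $2\eta_2$ per entry, so

$$0\ge y^T(r^*-r)\ge s^Tt^*-2(n+1)\eta_2X^*\|y\|_1.$$

Since $s^Tt^*\ge\sigma X^*$, Eq. (7) follows.

From the returned residuals, $\sigma/\|y\|_1$ can be computed with absolute error $O(n\eta_2)$. We take this ratio to be zero when $r=0$. Select the run with the smallest computed ratio.

If $y\ne0$, choose $i$ with $|y_i|=\|y\|_\infty$. Subtract the affine function $\sum_{j\le\ell}s_jt_j(x)/y_i$ from the $i$-th residual function. This changes the entries of that row by $O(mn\eta_2)$. The subtracted function vanishes at the solution, and the change removes the first $\ell$ components of the gradient. The solution is therefore optimal with $t_1,\dots,t_\ell$ free, that is, for Problem WNNLS with weights $v$.

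Lemma 2 restores the given weights. Finally, recovering $x$ from $t$ puts errors $O(n^2uX)$ in the free variables only. Lemma 1 absorbs these with $\zeta=O(n^3u)$. ∎

## 3. THE BALANCE ALGORITHM

An interior method tries to keep every product $z_iw_i$ near a parameter $\mu$. Such a product is a sum of terms that can exceed $\mu/u$ by any amount, and then it cannot even be evaluated. We group the indices joined by large terms. Within a group those terms cancel exactly, by skew symmetry, so the total for the group can be evaluated. The individual products are then corrected by small relative changes in the stored matrix.

The notation of this section is independent of Section 2. Put $\gamma=C_1N^5u$, and let $\delta$ be a power of two between $C_2N^7u$ and twice that number. We choose $C_1$ large, then $C_2$ large relative to $C_1$, and then the constant $C$ of Theorem 3. The constants implied in Lemmas 3–5 do not depend on these choices.

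**Algorithm BALANCE**

```
SCALE-AND-START
Until (μ ≤ Γ^(-30))
    FIND-HEAVY-FOREST
    BALANCE-FOREST-TERMS
    SOLVE-DAMPED-NEWTON-SYSTEM
    UPDATE-VARIABLES-AND-MATRIX
ROUND-TO-COMPLEMENTARITY
```

### 3.1. The Procedures

**Starting.** Divide $q$ by $4\Gamma^3$, so that $\|q\|\le\frac14\min_iQ_{ii}$. Border $M$ with an index 0 by setting $M_{i0}=q_i=-M_{0i}$, and fix $z_0=1$. Only one of $M_{ij},M_{ji}$ is stored. Vectors below have indices $1,\dots,N$. Start with $z=\mathbf1$ and $\mu=1024\,\Gamma^3$.

A stored state $(M,z,\mu)$ determines the exact quantities

$$F_{ij}=z_iM_{ij}z_j,\qquad d_i=(Q_{ii}+\mu)z_i^2,\qquad p_i=d_i+\sum_{j=0}^NF_{ij}.$$

We write $p(S)$, $d(S)$ and $F(S,S')$ for sums over index sets. Complements are taken in $\{0,\dots,N\}$. For $S\subseteq\{1,\dots,N\}$, skew symmetry gives

$$p(S)=d(S)+F(S,S^c).\tag{8}$$

**The forest.** Give each pair $\{i,j\}$ the computed value of $|F_{ij}|$ as its weight. Call the pair *heavy* if this weight is at least $\mu/\delta$. Find a spanning forest of maximum weight in the graph of heavy pairs. Its components are called *clusters*.

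Root the cluster containing 0 at 0. Root every other cluster at an arbitrary index, called its *head*. For a head $k$, put $\pi(k)=0$ and $W_k=\mu/\delta$. All other indices $k\ge1$ are called *attached*. For these, $\pi(k)$ is the parent of $k$, and $W_k$ is the weight of $\{k,\pi(k)\}$.

Let $S_k$ consist of $k$ and its descendants. Let $P$ be the nonsingular matrix whose columns are the indicator vectors of $S_1,\dots,S_N$. Thus $\xi=Py$ means $y_k=\xi_k-\xi_{\pi(k)}$, with the convention $\xi_0=0$.

**Balancing.** Put $\bar p_i=\mu$ on the cluster of 0. On any other cluster $S$, put $\bar p_i=p(S)/|S|$, evaluated by Eq. (8). Define a skew-symmetric $\bar F$ that agrees with $F$ off the forest and, for attached $k$, satisfies

$$\bar F_{k,\pi(k)}=\bar p(S_k)-d(S_k)-\sum F_{ij}.\tag{9}$$

The sum is over $i\in S_k$ and $j\notin S_k$, omitting the pair $(k,\pi(k))$. Eq. (8) then holds for $\bar p,\bar F$ on every $S_k$. Since $P$ is nonsingular,

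$$d_i+\sum_{j=0}^N\bar F_{ij}=\bar p_i,\qquad i=1,\dots,N.\tag{10}$$

**The Newton system.** Let $\mu'$ be the computed value of $(1-1/(400\sqrt N))\mu$. Put

$$d'_i=(Q_{ii}+\mu')z_i^2,\qquad\rho_i=\mu'-\bar p_i+(\mu-\mu')z_i^2.$$

Let $W=\operatorname{diag}(W_k)$, and let $W^\circ$ be $W$ with the entries of the heads replaced by zero. The system is

$$Jy=P^T\rho,\qquad J=K+P^T\operatorname{diag}(\mu'+d'_i)P+\delta W^\circ,\qquad K_{kl}=\bar F(S_k,S_l).\tag{11}$$

The matrix $K$ is skew-symmetric. To avoid cancellation among large terms, we evaluate it from

$$K_{kl}=\begin{cases}F(S_k,S_l),&S_k\cap S_l=\emptyset,\\ \bar p(S_k)-d(S_k)-F(S_k,S_l^c),&S_k\subsetneq S_l.\end{cases}\tag{12}$$

These formulas follow from Eq. (10), since no forest pair occurs in their sums. Solve Eq. (11) by Householder triangularization of $W^{-1/2}JW^{-1/2}$.

**Updating.** From now on $y$ denotes the computed solution, and $\xi=Py$. For each attached $k$, store

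$$M_{k,\pi(k)}\leftarrow\frac{\bar F_{k,\pi(k)}+\delta W_ky_k/(1+\xi_k)}{z_kz_{\pi(k)}}.\tag{13}$$

Then replace $z_i$ by $z_i(1+\xi_i)$ and $\mu$ by $\mu'$.

**Rounding.** At termination, replace every $z_i\le\Gamma^{-15}$ by zero and multiply the result by $4\Gamma^3$.

Double sums are evaluated one index at a time. If the inner sums $F(\{i\},S_l)$ and $F(\{i\},S_l^c)$ are tabulated, an iteration costs $O(N^3)$ operations.

### 3.2. Rounding Error Analysis

Call a state *centered* if $z>0$ and there are numbers $F^*_{ij}=-F^*_{ji}$ and $d^*_i$ such that

$$|F^*_{ij}-F_{ij}|\le\gamma|F_{ij}|,\qquad|d_i^*-d_i|\le\gamma d_i,\qquad\|p^*-\mu\mathbf1\|\le\mu/100,$$

where $p^*_i=d^*_i+\sum_jF^*_{ij}$. The starred numbers are not computed. Lemmas 3–5 show that an iteration preserves this property with the same $\gamma$.

**Lemma 3.** *In a centered state the following hold.*

*(a) $|F_{ij}|\le2W_k$ whenever $i\in S_k$ and $j\notin S_k$. Also $d(S_k)=O(N|S_k|W_k)$.*

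*(b) $\|\bar p-\mu\mathbf1\|\le\mu/50$.*

*(c) $|\bar F_{k,\pi(k)}-F_{k,\pi(k)}|=O(\sqrt N\delta W_k)$ for attached $k$.*

**Proof:**

Part (a). A pair that is not heavy has weight below $\mu/\delta\le W_k$. If a heavy pair leaves $S_k$, the forest path between its ends uses $\{k,\pi(k)\}$. Its weight is then at most $W_k$, by maximality. The factor 2 covers rounding. At most $N|S_k|$ pairs leave $S_k$, and $p^*(S_k)\le2\mu|S_k|$. Eq. (8) for the starred numbers now bounds $d^*(S_k)$, and hence $d(S_k)$.

Part (b). By Eq. (8) and part (a),

$$|p(S_k)-p^*(S_k)|=O(\gamma N|S_k|W_k).\tag{14}$$

We have $\bar p-\mu\mathbf1=\Pi(p-\mu\mathbf1)$, where $\Pi$ vanishes on the cluster of 0 and averages over each other cluster. This is an orthogonal projection. Eq. (14) for the heads gives $\|\Pi(p-p^*)\|=O(\gamma N^{3/2}\mu/\delta)$, which is at most $\mu/100$.

Part (c). The only forest pair leaving $S_k$ is $(k,\pi(k))$, so the difference equals $\bar p(S_k)-p(S_k)$. By part (b) and Eq. (14), this is $O(\sqrt N\mu+\gamma N^2W_k)$. Finally, $\mu\le\delta W_k$ and $\gamma N^2\le\delta$. ∎

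**Lemma 4.** *In a centered state, Eq. (9) is evaluated with error $O(N^3uW_k)$. The solution of Eq. (11) runs to completion, and its exact residual $t=P^T\rho-Jy$ satisfies*

$$\|W^{-1/2}t\|=O(N^5u)\left(\|W^{1/2}y\|+\sqrt{\mu/\delta}\right).\tag{15}$$

**Proof:** Each sum has error $O(Nu)$ times the sum of the moduli of its terms. By Lemma 3(a), each $\bar p_i$ is thus computed with error $O(N^2u\mu/\delta)$. The claim about Eq. (9) follows. The entries of $P^T\rho$ have size $O(N^2\mu/\delta)$ and error $O(N^3u\mu/\delta)$, apart from the nonnegative sums $(\mu-\mu')\sum z_i^2$. These are $O(N\mu)$ by Eq. (17) below.

Every pair in Eq. (12) crosses both the boundary of $S_k$ and that of $S_l$. Also, $d(S_k\cap S_l)\le\min(d(S_k),d(S_l))$. Hence the terms forming $J_{kl}$ have total modulus $O(N^2\min(W_k,W_l))$, and their sum has error $O(N^3u\min(W_k,W_l))$. Consequently $\hat J=W^{-1/2}JW^{-1/2}$ has Frobenius norm $O(N^3)$ and is formed with error $O(N^4u)$.

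For any $y$, with $\xi=Py$, skew symmetry gives

$$\mathcal E:=y^TJy=\sum_i(\mu'+d'_i)\xi_i^2+\delta\sum_{k\text{ attached}}W_ky_k^2\ \ge\ \frac\delta2\|W^{1/2}y\|^2.\tag{16}$$

Here we used $\delta W_ky_k^2=\mu\xi_k^2$ for a head. The smallest singular value of $\hat J$ is therefore at least $\delta/2$.

Householder solution of a system of order $N$ has backward error $O(N^2u)$ relative to the norm of each column and of the right side [12, Theorems 19.4 and 19.5]. The total perturbation of $\hat J$ is $O(N^5u)$, which is below $\delta/4$. Thus the solution does not break down, and Eq. (15) follows. ∎

The bound on $z$ used here is

$$\|z\|^2\le4N.\tag{17}$$

It holds in every centered state in which the stored $|M_{i0}|$ are at most $3/2$ times their starting values. **Lemmas 4 and 5 are asserted only for such states**; the proof of Theorem 3 shows that no others occur. To verify Eq. (17), sum the $p_i^*$ to obtain

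$$\tfrac12\left(\min_iQ_{ii}+\mu\right)\|z\|^2-2\|q\|\,\|z\|\le2N\mu,$$

where $q$ is the scaled starting vector. If $\|z\|\ge1$, the scaling of $q$ leaves $\frac12\mu\|z\|^2\le2N\mu$.

**Lemma 5.** *An iteration from a centered state satisfying Eq. (17) ends in a centered state. It changes each entry of $M$ by a relative amount $O(\sqrt N\delta)$.*

**Proof:** Put $\alpha=N^5u/\delta\le1/C_2$. We have $\mu-\mu'\le\mu/(300\sqrt N)$ and $d'_i\ge\mu'z_i^2$. Lemma 3(b), Eq. (17) and the Cauchy–Schwarz inequality give

$$|\xi^T\rho|\le0.03\,\mu\sqrt{\mathcal E/\mu'}.$$

Eqs. (15) and (16) give $\sum|y_kt_k|=O(\alpha)(\mathcal E+\mu)$. Since $\mathcal E=\xi^T\rho-y^Tt$, it follows for large $C_2$ that

$$\mathcal E\le\mu/1000,\qquad\|\xi\|\le0.04,\qquad\|W^{-1/2}t\|=O\!\left(N^5u\sqrt{\mu/\delta}\right).\tag{18}$$

In particular $|t_k|=O(N^5uW_k)$. The part of $t$ belonging to the heads has norm $O(\alpha\mu)$.

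Put $\phi=\delta W^\circ y+t$. Multiplying Eq. (11), with its residual, by $P^{-T}$ gives

$$\sum_j\bar F_{ij}\xi_j+(\mu'+d'_i)\xi_i=\rho_i-\phi_i+\sum_{k:\pi(k)=i}\phi_k.\tag{19}$$

We now construct starred numbers for the new state. Begin with

$$d'_i(1+\xi_i)^2\qquad\text{and}\qquad\bar F_{ij}(1+\xi_i)(1+\xi_j).$$

Eq. (10) says that $d'_i+\sum_j\bar F_{ij}=\mu'-\rho_i$. By Eq. (19), the sum of the new terms at index $i$ is therefore

$$\mu'(1-\xi_i^2)-(1+\xi_i)\phi_i+(1+\xi_i)\sum_{k:\pi(k)=i}\phi_k.$$

For each attached $k$, add $(1+\xi_{\pi(k)})\phi_k$ to the term $(k,\pi(k))$ and subtract it from the transposed term. This preserves skew symmetry and gives the exact sums

$$p_i^*=\mu'(1-\xi_i^2)-\begin{cases}y_i\phi_i,&i\text{ attached},\\(1+\xi_i)t_i,&i\text{ a head}.\end{cases}$$

For attached $i$ we have $y_i\phi_i=\delta W_iy_i^2+y_it_i$. Hence, by Eq. (16),

$$\|p^*-\mu'\mathbf1\|\le\mathcal E+O(\alpha\mu)\le\mu'/100.$$

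It remains to compare these numbers with the new stored state. The new $z_i$ are positive and have relative errors $O(Nu)$. This is the only discrepancy in the diagonal terms and in the terms off the forest.

On a forest pair, Eq. (13) reproduces the starred term except for $(1+\xi_{\pi(k)})t_k$ and rounding errors $O(N^3uW_k)$. The term has modulus at least $W_k/2$, by Lemma 3(c) and Eq. (18). Its relative discrepancy is thus $O(N^5u)$, with a constant independent of $C_1$. It is at most $\gamma$ when $C_1$ is large.

The bound on the change in $M$ follows from Eq. (13), Lemma 3(c) and $|y_k|\le0.08$. ∎

**Proof of Theorem 3:** Initially $\|p-\mu\mathbf1\|\le2\Gamma^3$, so the state is centered. The stopping value of $\mu$ is reached in $O(\sqrt N\log\Gamma)$ iterations.

By induction using Lemma 5, the accumulated relative change in each entry is $O(N\delta\log\Gamma)$. For large $C$ this is below $1/2$. Thus Eq. (17) persists, and every state is centered.

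In the final state put

$$\tilde M_{ij}=F^*_{ij}/(z_iz_j),\qquad\tilde q_i=F^*_{i0}/z_i,\qquad\tilde Q_{ii}=Q_{ii}d_i^*/d_i.$$

These have the required relative errors, and $\tilde M$ is skew-symmetric. The numbers $w_i=p_i^*/z_i$ are positive. They differ from the entries of $(\tilde M+\tilde Q)z+\tilde q$ by at most $2\mu z_i$.

If $z_i\le\Gamma^{-15}$, the algorithm replaces $z_i$ by zero. Otherwise $w_i\le2\Gamma^{-15}$, and we replace $w_i$ by zero. The resulting vectors satisfy Eq. (3) with an additional term $e$, where

$$\|e\|_\infty\le2\Gamma^{-15}+2N\Gamma^{-14}+4\sqrt N\,\Gamma^{-30}\le4\Gamma^{-13}.$$

Undoing the scaling gives $\|e\|_\infty\le16\Gamma^{-10}\le1/\Gamma$. ∎

### 3.3. Sources and Limitations of the Method

The outer iteration is a short-step path-following method of the kind given by Kojima, Mizuno and Yoshise [13]. Vavasis [14] uses bases chosen by weight, which are spanning trees for networks, to solve badly scaled equilibrium systems. Recovering a quantity from a conservation law is the device of Grassmann, Taksar and Heyman [15]. Diagonal regularization of interior methods is also standard; see [16]. The damping in Eq. (11) differs in that it acts along the forest, where Eq. (13) converts it into a small skew-symmetric change of the data.

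The powers of $N$ are crude, and the bounds are not useful at ordinary precision for large problems. We report no numerical experiments. We have not proved an entrywise result for free variables, for which Theorem 2 gives only the row-wise bound. We also do not know whether $\omega$ can be taken to be zero for sparse data at polynomial cost.

## 4. ILLUSTRATIVE EXAMPLES

### 4.1. Small Kuhn–Tucker Residuals Are Not Enough

Minimize $\frac12(x_1+x_2+1)^2$ subject to

$$x_1-x_2\ge-1,\qquad x_2-x_1\ge-1,\qquad x\ge0.$$

Every neighbor with $\eta+\omega<1$ and $\tilde c=0$ has the unique solution $x=0$. The algorithm of Theorem 1 therefore returns exactly zero.

Now consider $x=(T,T)$ with multipliers $(T^2,T^2)$. The two constraints, regarded as active, have residual 1 against terms of size $T$. The gradient equations have residual $2T+1$ against terms of size $T^2$. Each set of equations can be made exact by relative changes of $O(1/T)$ in $G$. A test that perturbs $G$ and $G^T$ separately thus accepts points arbitrarily far from the solution.

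### 4.2. A Small Component in a Light Row

For $0<\varepsilon,\beta\le1$, consider

$$x_1+x_2\cong1,\qquad\varepsilon(x_2-\beta x_1)\cong0,\qquad x\ge0.$$

The solution is $(1,\beta)/(1+\beta)$. A row-wise perturbation of relative size $\beta$ can make $x_2$ vanish. For small $\eta$, Theorem 1 with $\omega=u\varepsilon\beta$ gives both components with relative error $O(\eta)$. Here $\eta=O(u\log(1/(u\varepsilon\beta)))$, so both $\varepsilon$ and $\beta$ may be far below the unit roundoff.
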